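\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Sharp Forgetting Threshold for Group Distributionally Robust Learning with Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group distributionally robust optimization (Group DRO) trains a model for its worst-off subpopulation. Its standard algorithm alternates a gradient step on the model with a multiplicative update of the group weights. For nonconvex models, the available guarantee assumes that no weight ever becomes too small. In this work, we determine what happens without that assumption. We construct a smooth problem with two groups, two parameters and one stationary point on which no iterate ever comes close to stationarity, however small the primal step and whatever the dual step. The cause is the memory of the weight update, and we find exactly how much forgetting removes it. Suppose that past losses are discounted at rate $a$ per unit of primal step, through growing dual steps or through decay of the log-weights. For $\rho$-weakly convex losses, the algorithm can fail when $a<\rho$, and it finds approximate stationary points when $a>\rho$. The threshold depends neither on the mirror map nor on the Wasserstein penalty used within groups. For example, with a constant dual step and primal steps $\eta_0/(t+1)$, the algorithm converges on every problem if and only if $\eta_0<1/\rho$. Above the threshold we prove an $O(\varepsilon^{-4})$ iteration bound without smoothness, and an $O(\varepsilon^{-3})$ bound for smooth losses with an optimistic gradient step.
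\end{abstract}

\section{Introduction}

Training data often come from several sources, such as hospitals or demographic groups, and a model with low average loss can serve one of them badly. Group DRO minimizes the largest group loss instead. The standard algorithm, due to Sagawa et al.~\cite{sagawa}, keeps one weight per group. At each iteration it multiplies every weight by the exponential of that group's scaled loss, normalizes, and takes a gradient step on the weighted loss. We call this scheme \emph{descent--mirror ascent}. It was proposed for neural networks, but its guarantee in~\cite{sagawa} requires convexity.

Konti et al.~\cite{konti} add a Wasserstein adversary inside each group and study the same scheme for smooth nonconvex losses. They state that it reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations. Both this bound and the prescribed step size contain $D=\log(1/q_{\min})$, where $q_{\min}$ is assumed to bound all weights from below during the whole run. Since the weights depend on the step size, the basic question remains open: does the algorithm find stationary points at all?

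Related results suggest a positive answer. With Euclidean projected ascent on the weights, a small enough primal step gives an $O(\varepsilon^{-6})$ bound~\cite{lin}. Methods that add a proximal center also converge~\cite{rafique,theku,smoothed}, and the best of them need $O(\varepsilon^{-3})$ gradients~\cite{zxs}. This matches recent lower bounds for Euclidean nonconvex--concave problems~\cite{pan,wu}. None of these results covers the plain multiplicative update.

The known negative results do not settle the question either. Multiplicative weights can cycle or spiral outward in bilinear games~\cite{bailey,cycles}, but averages of the iterates still approximate a solution. Descent--ascent has spurious attractors in nonconvex--nonconcave games~\cite{hsieh}, and it can fail when the ratio of the two step sizes is too small~\cite{ha}. Closest in spirit to our work, Cai et al.~\cite{cai} show that optimistic multiplicative weights can have arbitrarily slow last-iterate convergence in matrix games, and they attribute this to a lack of forgetfulness. We borrow their term. In their setting the algorithm does eventually converge.

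In this work, we show that the answer is negative, and we identify the condition that restores convergence. We attach a \emph{forgetting rate} to every step-size schedule. It is zero for the standard algorithm with constant steps. Let $\rho$ be the weak convexity modulus of the loss.
\begin{itemize}
\item If the rate is at most some $a<\rho$, a single smooth problem keeps all iterates, and all their averages, a constant away from stationarity and from the optimal worst-group loss. This holds at every step-size ratio, even if the steps are chosen adaptively (Theorem~\ref{thm:fail}).
\item If the rate is a constant $a>\rho$, the algorithm finds approximate stationary points of every problem. No lower bound on the weights, no smoothness, and no lower bound on the Wasserstein penalty are needed (Theorem~\ref{thm:conv}). Changing only the dual step sizes of~\cite{konti} gives an $O(\varepsilon^{-4})$ bound.
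\item For diminishing primal steps we also settle the case $a=\rho$, which gives a necessary and sufficient condition (Theorem~\ref{thm:iff}).
\end{itemize}
Discounting is classical in online learning~\cite{cbl}, and moving averages of group losses are used in practice~\cite{star}. Step-size schedules are also known to rescue descent--ascent on convex--concave problems~\cite{shugart}. To our knowledge, both the failure and the threshold are new.

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:method} gives the algorithm and the results, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Robust Group Losses}

There are $G\ge2$ groups with empirical distributions $\hat{\mathbb P}_1,\dots,\hat{\mathbb P}_G$ on a sample space $\mathcal Z$. The model has parameters $\theta\in\mathbb R^d$ and loss $\mathcal L(\theta;z)$. Each group has a set of distributions $\mathcal P_g$ and a penalty $\pi_g$. We minimize
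\begin{equation}\label{eq:problem}
P(\theta)=\max_{q\in\Delta_G}\sum_{g=1}^G q_gF_g(\theta),\qquad
F_g(\theta)=\sup_{\mathbb Q\in\mathcal P_g}\bigl\{\mathbb E_{\mathbb Q}\,\mathcal L(\theta;z)-\pi_g(\mathbb Q)\bigr\},
\end{equation}
where $\Delta_G$ is the probability simplex. \emph{Plain} Group DRO has $\mathcal P_g=\{\hat{\mathbb P}_g\}$ and $\pi_g=0$. The model of~\cite{konti} takes $\mathcal P_g$ to be a Wasserstein ball. Its \emph{Lagrangian} form allows all distributions and takes $\pi_g$ to be $\gamma$ times the optimal transport cost to $\hat{\mathbb P}_g$ under a ground cost $c$. Following~\cite{sinha}, this form is computed as $F_g(\theta)=\mathbb E_{z\sim\hat{\mathbb P}_g}\sup_{z'}\{\mathcal L(\theta;z')-\gamma c(z,z')\}$.

\begin{assumption}\label{as:loss}
For every $z$, the function $\mathcal L(\cdot;z)$ is $K$-Lipschitz and $\rho$-weakly convex, meaning that $\mathcal L(\cdot;z)+\frac\rho2\norm{\cdot}^2$ is convex. Here $\rho>0$. The $F_g$ are finite, and $P(\theta_0)-\inf P\le\Gamma<\infty$ at the starting point $\theta_0$.
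\end{assumption}

Every $\rho$-smooth function, that is, every function with $\rho$-Lipschitz gradient, is $\rho$-weakly convex. Expectations and suprema preserve both properties in Assumption~\ref{as:loss}, so $F_g$ and $P$ have them too.

\subsection{Stationarity and the Inner Problem}

As in~\cite{davis,lin,konti}, we measure progress through the Moreau envelope
\[
E(\theta)=\min_w\bigl\{P(w)+\rho\norm{w-\theta}^2\bigr\},
\]
and call $\theta$ \emph{$\varepsilon$-stationary} if $\norm{\nabla E(\theta)}\le\varepsilon$.

At iteration $t$, an inner solver finds for each group a distribution that attains the supremum in~\eqref{eq:problem} up to an error $\zeta\ge0$. It returns the penalized loss $\hat F_{t,g}$ of that distribution and a subgradient $h_{t,g}$ of this loss at $\theta_t$. We use only the following consequences, the last of which holds for all $w$:
\begin{equation}\label{eq:oracle}
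\hat F_{t,g}\ge F_g(\theta_t)-\zeta,\quad \norm{h_{t,g}}\le K,\quad
F_g(w)\ge\hat F_{t,g}+\ip{h_{t,g}}{w-\theta_t}-\tfrac\rho2\norm{w-\theta_t}^2 .
\end{equation}
If $\zeta=0$ and $F_g$ is differentiable, these force $\hat F_{t,g}=F_g(\theta_t)$ and $h_{t,g}=\nabla F_g(\theta_t)$.

\section{Methodology}\label{sec:method}

\subsection{Descent--Mirror Ascent and Its Forgetting Rate}

A \emph{regularizer} is a continuous function $R$ on $\Delta_G$ that is $1$-strongly convex in $\norm{\cdot}_1$ and has minimum $0$. We write $\Lambda=\max R$. For $G=2$ we call $R$ \emph{symmetric} if it is invariant under swapping the groups and is $C^2$ in the interior of the simplex. Suitably normalized, the Shannon, Tsallis and quadratic regularizers are examples.

\begin{algorithm}[h]
\caption{Descent--mirror ascent}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0$, primal steps $\eta_t>0$, dual steps $\alpha_t>0$, decay $\mu\ge0$, regularizer $R$
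\State $y_{-1}\gets0\in\mathbb R^G$
\For{$t=0,1,2,\dots$}
\State Obtain $\hat F_{t,g}$ and $h_{t,g}$ at $\theta_t$ for every group $g$
\State $y_t\gets(y_{t-1}+\alpha_t\hat F_t)/(1+\mu\alpha_t)$
\State $q_t\gets\arg\max_{q\in\Delta_G}\{\ip q{y_t}-R(q)\}$
\State $h_t\gets\sum_gq_{t,g}h_{t,g}$
\State $\theta_{t+1}\gets\theta_t-\eta_th_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{standard algorithm} is Algorithm~\ref{alg} with $\mu=0$ and $R=\mathrm{KL}(\cdot\,\|\,p)$, where $p$ lists the group proportions. Then $q_{t,g}\propto q_{t-1,g}\exp(\alpha_t\hat F_{t,g})$. With constant steps this is Algorithm~2 of~\cite{konti}, and for plain Group DRO it is the full-batch form of the algorithm of~\cite{sagawa}. A positive $\mu$ shrinks the log-weights at each step.

Let $\kappa_t=\alpha_t/\eta_t$. We define the \emph{forgetting rate} $a_t$ by
\begin{equation}\label{eq:rate}
1+a_t\eta_t=(1+\mu\alpha_t)\,\frac{\kappa_{t+1}}{\kappa_t}.
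\end{equation}
Think of iteration $t$ as lasting a time $\eta_t$. In every later vector $y$, the losses of iteration $t+1$ receive $1+a_t\eta_t$ times as much weight per unit time as those of iteration $t$. With constant steps $a_t=\mu\kappa_0$, so the standard algorithm has rate zero.

\subsection{Failure Below the Threshold}

\begin{theorem}\label{thm:fail}
Let $0\le a<\rho$ and $\gamma>0$, and let $R$ be a symmetric regularizer. There are a constant $c_0>0$, depending only on $a/\rho$ and $R$, and a Lagrangian problem with penalty $\gamma$, two groups of equal size and $\theta\in\mathbb R^2$, such that the following hold.
\begin{enumerate}
\item[(i)] The loss is nonnegative, $4\rho$-Lipschitz and $\rho$-smooth in $\theta$, and affine in $z$. The cost is $c(z,z')=\frac12(z-z')^2$. The only stationary point of $P$ is its global minimizer.
\item[(ii)] Let $\tau\ge0$, $\theta_0=(\frac12+2\rho\tau,0)$, $\zeta=0$ and $0\le\mu\le c_0\rho$. Take any positive step sizes such that
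\begin{equation}\label{eq:sub}
\eta_t\le c_0/\rho,\qquad a_t\le a,\qquad \mu\kappa_t\le a\qquad\text{whenever }\eta_0+\dots+\eta_t>\tau .
\end{equation}
Then every $\theta$ in the convex hull of the iterates of Algorithm~\ref{alg} satisfies
\[
\norm{\nabla E(\theta)}\ge c_0\rho\qquad\text{and}\qquad P(\theta)\ge\min P+c_0\rho .
\]
\end{enumerate}
\end{theorem}

The problem is fixed before the step sizes, so they may be tuned to it, random or adaptive. The last condition in~\eqref{eq:sub} is vacuous if $\mu=0$, and it coincides with the second if the steps are constant. Two special cases concern the standard algorithm.

\emph{Constant steps.} Take $a=\tau=0$. Given $L$, choose $\rho=\min\{1,c_0/2\}L$. This gives one $L$-smooth problem on which the algorithm fails for every $\eta\le2/L$ and every $\alpha>0$. In particular, the lower bound on the weights assumed in~\cite{konti} cannot be dropped. Remark~\ref{rem:D} shows that on this problem it contradicts the step sizes prescribed there.

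\emph{Polynomial schedules.} Let $\eta_t=\eta_0(t+1)^{-r}$ and $\alpha_t=\alpha_0(t+1)^{r'}$, with $0\le r<1$ and $r'\in\mathbb R$. Then $a_t\le C/((t+1)\eta_t)\le C'/(\eta_0+\dots+\eta_t)$, with constants that depend only on $r$ and $r'$. So for $a=\rho/2$, one choice of $\tau$ defeats all $\alpha_0>0$ and all $\eta_0\le c_0/\rho$.

We sketch the construction for $\rho=1$ and $\mu=0$. Write $\theta=(x,s)$. In a strip around $x=0$ the two losses are essentially $\pm x-x^2/2$, up to a constant. Their maximum has a sharp minimum at $x=0$, while every mixture is concave in $x$. The weights track cumulative losses, so $x$ overshoots, and the concavity adds energy to each swing. An energy function shows that forgetting at a rate below $1$ cannot remove this gain. Hence $x$ crosses the strip without turning back. The coordinate $s$ is pulled toward its optimal value only while $x$ is near $0$, and it is pulled away at all other times.

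\subsection{Convergence Above the Threshold}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:loss} hold, let $R$ be any regularizer, and suppose that $a_t=a>\rho$ for all $t$. Put $b_t=a\eta_t/(1+a\eta_t)$. For every $T$, Algorithm~\ref{alg} satisfies
\[
\sum_{t<T}b_t\norm{\nabla E(\theta_t)}^2\le\frac{8(a^2+2\rho^2)}{a-\rho}
\Bigl(\Gamma+\frac{a\Lambda}{\kappa_0}+(\zeta+\mu\Lambda)\sum_{t<T}b_t+\frac{aK^2}2\sum_{t<T}\eta_t^2\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{as:loss} hold, with $0<\varepsilon\le\min\{K,\sqrt{\rho\Gamma}\}$ and $\zeta\le\varepsilon^2/(400\rho)$. Set $\eta_t=\eta=\varepsilon^2/(200\rho K^2)$ and $\kappa_0=800\rho^2\Lambda/\varepsilon^2$. Use either
\[
\text{(a) }\ \mu=0,\ \ \alpha_t=\kappa_0\eta(1+2\rho\eta)^t,\qquad\text{or}\qquad
\text{(b) }\ \mu=2\rho/\kappa_0,\ \ \alpha_t=\kappa_0\eta .
\]
Then $\frac1T\sum_{t<T}\norm{\nabla E(\theta_t)}^2\le\varepsilon^2$ for all $T\ge192\,\Gamma/(\eta\varepsilon^2)=O(\rho K^2\Gamma\varepsilon^{-4})$.
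\end{corollary}

The iteration bound does not depend on $G$ or $\gamma$. For diminishing steps the two directions combine into an exact criterion.

\begin{theorem}\label{thm:iff}
Let $\eta_t$ be nonincreasing with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Let $a\ge0$, $\kappa_0>0$ and $\alpha_t=\kappa_0\eta_t\prod_{j<t}(1+a\eta_j)$. The standard algorithm with $\zeta=0$ satisfies $\nabla E(\theta_t)\to0$ for every problem and starting point obeying Assumption~\ref{as:loss} with modulus $\rho$ if and only if $a>\rho$. In particular, with a constant dual step and $\eta_t=\eta_0/(t+1)$, this holds if and only if $\eta_0<1/\rho$.
\end{theorem}

For smooth losses, the optimistic gradient step of Popov~\cite{popov} gives a faster rate. It still uses one weighted gradient per iteration.

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{as:loss} hold, let each $F_g$ be $\rho$-smooth, and let $\zeta=0$. Replace line~7 of Algorithm~\ref{alg} by $\theta_{t+1}\gets\theta_t-\eta(2h_t-h_{t-1})$, with $h_{-1}=0$. For $0<\varepsilon\le\min\{K,\sqrt{\rho\Gamma}\}$, take the constant parameters
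\[
\mu=\frac{\varepsilon^2}{48\rho\Lambda},\qquad\eta=\frac{\varepsilon}{40\rho K\sqrt\Lambda},\qquad\alpha=\frac{8\rho\eta}\mu .
\]
Then $\frac1T\sum_{t<T}\norm{\nabla E(\theta_t)}^2\le\varepsilon^2$ for all $T\ge1280\,\rho K\sqrt\Lambda\,\Gamma\varepsilon^{-3}$. For the entropy centered at the uniform distribution, $\Lambda=\log G$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Analyses of descent--ascent usually make the ascent player much faster than the descent player, so that it tracks a best response. For multiplicative weights, a large step makes the weights respond to the \emph{cumulative} losses, and the group that leads in those need not be the worst group now. Theorem~\ref{thm:fail} shows that no fixed step-size ratio repairs this. Projected ascent discards the accumulated lead when it reaches the boundary of the simplex. It is not an instance of Algorithm~\ref{alg}, and neither are methods that clip the weights or mix them with the uniform distribution.

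In our example, the robust minimizer is not a local minimizer of any fixed mixture of the group losses. Sagawa et al.~\cite{sagawa} point to a gap of this kind as the reason that Group DRO can beat importance weighting on nonconvex models. So the standard algorithm can fail in a situation that motivates its objective.

The repair is small. In Corollary~\ref{cor:rate}(b), it amounts to dividing $y_t$ by $1+2\rho\eta$ at every step, and any upper bound on the modulus can serve as $\rho$. The guarantee covers Wasserstein balls and small penalties, where $F_g$ need not be smooth. This matters because the penalty selected in the experiments of~\cite{konti} is $\gamma=10^{-4}$, whereas their analysis needs $\gamma$ to exceed the smoothness constant of the loss in $z$.

The results have limits. We assume that the inner problem is solved to accuracy $\zeta$, which can be hard for small $\gamma$. We do not treat sampling noise, and Theorem~\ref{thm:conv} needs a constant forgetting rate. The exponents $4$ and $3$ are attained by other algorithms, namely the subgradient method~\cite{davis} and proximal methods~\cite{dp,theku,zxs}. What is new is that the Group DRO iteration attains them, and the exact condition under which it converges.

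\section{Conclusion}\label{sec:concl}

Descent--mirror ascent with constant steps can stay away from every stationary point of a smooth two-group problem. Its behavior is decided by comparing the rate at which it forgets past losses with the weak convexity modulus of the loss. Below that modulus, neither the step-size ratio nor the mirror map prevents failure. Above it, the algorithm finds approximate stationary points for arbitrary within-group ambiguity sets.

\begin{thebibliography}{99}\small
\bibitem{bailey} J.~Bailey and G.~Piliouras. Multiplicative weights update in zero-sum games. \emph{EC}, 2018.
\bibitem{cai} Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W.~Lee, H.~Luo and W.~Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
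\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.
\bibitem{dp} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178, 2019.
\bibitem{star} S.~Fodeh et al. STaR-DRO: Stateful Tsallis reweighting for group-robust structured prediction. arXiv:2604.09737, 2026.
\bibitem{ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games. arXiv:2610.07814, 2026.
\bibitem{hsieh} Y.-P.~Hsieh, P.~Mertikopoulos and V.~Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. \emph{ICML}, 2021.
\bibitem{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.
\bibitem{konti} X.~Konti, Y.~Shen, Z.~Wang, K.~H.~Johansson, M.~J.~Pencina, N.~J.~Economou-Zavlanos and M.~M.~Zavlanos. Group distributionally robust machine learning under group level distributional uncertainty. arXiv:2509.08942, 2025.
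\bibitem{lin} T.~Lin, C.~Jin and M.~I.~Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem{cycles} P.~Mertikopoulos, C.~Papadimitriou and G.~Piliouras. Cycles in adversarial regularized learning. \emph{SODA}, 2018.
\bibitem{fenchel} P.~Mertikopoulos and W.~H.~Sandholm. Learning in games via reinforcement and regularization. \emph{Math. Oper. Res.}, 41(4), 2016.
\bibitem{pan} S.~Pan, T.~Zheng and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{popov} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28, 1980.
\bibitem{rafique} H.~Rafique, M.~Liu, Q.~Lin and T.~Yang. Weakly-convex--concave min--max optimization: Provable algorithms and applications in machine learning. \emph{Optim. Methods Softw.}, 37(3), 2022.
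\bibitem{sagawa} S.~Sagawa, P.~W.~Koh, T.~B.~Hashimoto and P.~Liang. Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization. \emph{ICLR}, 2020.
\bibitem{shugart} H.~Shugart and J.~M.~Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem{sinha} A.~Sinha, H.~Namkoong and J.~Duchi. Certifying some distributional robustness with principled adversarial training. \emph{ICLR}, 2018.
\bibitem{theku} K.~Thekumparampil, P.~Jain, P.~Netrapalli and S.~Oh. Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.
\bibitem{wang} J.-K.~Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.
\bibitem{wu} Q.~Wu, Z.~Gu and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{smoothed} J.~Zhang, P.~Xiao, R.~Sun and Z.-Q.~Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.
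\bibitem{zxs} M.~Zhang, Z.~Xu and A.~M.-C.~So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Convergence Analysis}

\subsection{Preliminaries}

\begin{lemma}\label{lem:moreau}
Under Assumption~\ref{as:loss}, the minimum defining $E(\theta)$ is attained at a unique point $\hat\theta$, and $\nabla E(\theta)=2\rho(\theta-\hat\theta)\in\partial P(\hat\theta)$. Moreover $\inf P\le E\le P$, $\norm{\nabla E}\le K$, and $E$ is $2\rho$-smooth.
\end{lemma}

\begin{proof}
The first statement is standard~\cite[Section~2.2]{davis}, and the bounds on $E$ and $\nabla E$ follow at once. For smoothness, put $A=\nabla E(\theta)-\nabla E(\theta')$ and $B=\hat\theta-\hat\theta'$. Weak convexity gives $\ip AB\ge-\rho\norm B^2$. Hence $\norm{\theta-\theta'}^2=\norm{B+A/(2\rho)}^2\ge\norm A^2/(4\rho^2)$.
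\end{proof}

We also use a scaling rule. For $\nu>0$, the run with parameters $(\eta_t,\alpha_t,\mu)$ on the losses $\nu F_g$ is the same as the run with $(\nu\eta_t,\nu\alpha_t,\mu/\nu)$ on the losses $F_g$. The second run has the same ratios $\kappa_t$, and its forgetting rates are $a_t/\nu$.

\subsection{Properties of the Hard Instance}\label{app:instance}

In this subsection and the next, the curvature is normalized to be close to $1$. Fix $a\in[0,1)$ and a symmetric regularizer $R$, and label the groups $+$ and $-$. Define
\[
\psi(f)=R\bigl(\tfrac{1+f}2,\tfrac{1-f}2\bigr),\qquad \psi^*(u)=\max_{|f|\le1}\{uf-\psi(f)\},
\]
and let $\sigma(u)=(\psi^*)'(u)$ be the maximizer. The function $\psi$ is even, with $\psi''\ge1$ on $(-1,1)$. The function $\sigma$ is odd and nondecreasing. For $|f|<1$, the difference $\sigma(u)-f$ has the sign of $u-\psi'(f)$. For the entropy, $\sigma=\tanh$.

Put $u_*=\psi'(\frac12)>0$. We choose constants in the following order.
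\begin{enumerate}
\item Take $\ell\in(0,\frac1{600}]$ with $(2e^{-34\ell}-1)u_*\ge\psi'(\frac14)$.
\item Take $\bar\mu>0$ with $\bar\mu u_*\le\ell$ and $\bar\mu\psi''\le\frac12$ on $[-\frac34,\frac34]$.
\item Take a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi(x)=0$ for $|x|\ge\ell$. Let $C\ge1$ be a sufficiently large constant depending only on $\chi$.
\item Take $\delta,\bar\eta>0$ so small that $C\delta\le\ell$, $\bar\eta\le\ell$ and
\begin{equation}\label{eq:beta}
30\bar\eta+2C\delta<(1-a)/512 .
\end{equation}
\end{enumerate}
Let $\varphi$ be even with $\varphi(0)=10$, and let $m$ be odd. For $x\ge0$ their derivatives are
\[
\varphi'(x)=\begin{cases}-x,&x\le\frac34,\\ x-\frac32,&\frac34\le x\le\frac52,\\ 1,&x\ge\frac52,\end{cases}
\qquad
m'(x)=\begin{cases}1,&x\le3,\\ (5-x)/2,&3\le x\le5,\\ 0,&x\ge5.\end{cases}
\]
Thus $\varphi\ge9$ and $|m|\le4$. Let $H$ be the Huber function, equal to $r^2/2$ for $|r|\le1$ and to $|r|-\frac12$ otherwise. The robust losses of the instance are
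\begin{equation}\label{eq:instance}
F_\pm(x,s)=\varphi(x)\pm m(x)+\delta H\bigl(s-\chi(x)\bigr).
\end{equation}

\begin{lemma}\label{lem:instance}
\emph{(a)} For every $\gamma>0$, the functions~\eqref{eq:instance} are the robust losses of a Lagrangian problem with penalty $\gamma$ and cost $\frac12(z-z')^2$. Its loss is nonnegative, affine in $z$, and $4$-Lipschitz and $(1+C\delta)$-smooth in $\theta$.

\emph{(b)} The only stationary point of $P$ is its minimizer $(0,1)$. On the half-plane $\{s\le\frac34\}$, every subgradient of $P$ has norm at least $\delta/4$, and $P-\min P$ is bounded below by a positive constant.
\end{lemma}

\begin{proof}
(a) Choose $B>0$ with $\gamma B^2\ge4/\delta$. Let $\mathcal Z=[-2B,2B]$, let $\hat{\mathbb P}_\pm$ be the point mass at $\pm B$, and set
\[
\mathcal L(x,s;z)=\varphi(x)+\frac{z\,m(x)}B-\frac{m(x)^2}{2\gamma B^2}+\delta H\bigl(s-\chi(x)\bigr).
\]
The maximizer of $\mathcal L-\frac\gamma2(z\mp B)^2$ is $z=\pm B+m(x)/(\gamma B)\in\mathcal Z$, and the maximum is~\eqref{eq:instance}. The functions $\varphi''$ and $zm''/B$ are bounded by $1$ and have disjoint supports. So the first two terms of $\mathcal L$ together are $1$-smooth, $3$-Lipschitz and at least $1$. The last two terms together are $C\delta$-smooth, $C\delta$-Lipschitz and at least $-2\delta$.

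(b) We have $P=\varphi(x)+|m(x)|+\delta H(s-\chi(x))$, and $(\varphi+m)'\ge\frac14$ for $x>0$. So $P$ is coercive and has the unique minimizer $(0,1)$, which gives the last claim. For $x\ne0$ we have $|\partial_xP|\ge\frac14-C\delta\ge\frac18$. For $x=0$, the second coordinate of every subgradient is $\delta H'(s-1)$. The remaining claims follow.
\end{proof}

\subsection{Analysis Below the Threshold}\label{app:below}

Run Algorithm~\ref{alg} on~\eqref{eq:instance} with $\zeta=0$ and $\mu\le\bar\mu$. Put $u_t=(y_{t,+}-y_{t,-})/2$. Then $q_{t,+}-q_{t,-}=\sigma(u_t)$ and
\begin{equation}\label{eq:u}
u_t=\frac{u_{t-1}+\alpha_tm(x_t)}{1+\mu\alpha_t},\qquad\text{equivalently}\qquad u_t-u_{t-1}=\alpha_t\bigl(m(x_t)-\mu u_t\bigr).
\end{equation}
By induction $\mu|u_t|\le4$. Also $|\partial_xF_\pm|\le2$, so $|x_{t+1}-x_t|\le2\eta_t$. If $s_t\in[0,1]$ and $\eta_t\le\bar\eta$, then
\begin{equation}\label{eq:s}
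s_{t+1}=(1-\delta\eta_t)s_t+\delta\eta_t\chi(x_t)\in[0,1].
\end{equation}
Now consider an index with $s_t\in[0,1]$ and $|x_t|\le\frac34$. There $m(x_t)=x_t$ and
\[
x_{t+1}=x_t-\eta_tv_t,\qquad v_t=\sigma(u_t)-f_t,\qquad f_t=x_t+\delta\bigl(s_t-\chi(x_t)\bigr)\chi'(x_t).
\]
We have $|f_t-x_t|\le C\delta\le\ell$, and $f_t=x_t$ if $|x_t|\ge\ell$. In particular $|f_t|\le\frac34$ and $|v_t|\le2$.

Let $N(u,f)=\psi^*(u)+\psi(f)-uf$ be the Fenchel coupling~\cite{fenchel}. It is convex in each variable and vanishes at $u=\psi'(f)$. Therefore
\begin{equation}\label{eq:N}
0\le N(u,f)\le\bigl(\sigma(u)-f\bigr)\bigl(u-\psi'(f)\bigr).
\end{equation}
Let $U(x)=x^2/2-\mu\psi(x)$. This function is even and has $U''\ge\frac12$ on $[-\frac34,\frac34]$, so $U(\frac12)-U(\frac14)\ge\frac3{64}$. Our energy is
\[
W_t=U(x_t)+N(u_{t-1},f_t)/\kappa_t .
\]
We also write
\[
N_t=N(u_t,f_t),\quad S_t=v_t\bigl(u_t-\psi'(f_t)\bigr),\quad
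e_t=\bigl(\sigma(u_t)-\sigma(u_{t-1})\bigr)(u_t-u_{t-1})/\kappa_t .
\]
By~\eqref{eq:N} and~\eqref{eq:u},
\begin{equation}\label{eq:e}
0\le N_t\le S_t,\qquad e_t=\eta_t\,|x_t-\mu u_t|\,|\sigma(u_t)-\sigma(u_{t-1})|,\qquad|x_t-\mu u_t|\le5 .
\end{equation}

\begin{lemma}\label{lem:step}
If $s_t\in[0,1]$ and $|x_t|\le\frac34$, then
\begin{equation}\label{eq:dualstep}
U(x_t)+N_t/\kappa_t\ge W_t-e_t+\eta_tv_t(x_t-\mu u_t).
\end{equation}
If in addition $(\sigma(u_{t-1})-f_t)\,v_t\le0$, then $U(x_t)\ge W_t-e_t$.
\end{lemma}

\begin{proof}
Convexity in $u$ gives
\[
N_t-N(u_{t-1},f_t)\ge(\sigma(u_{t-1})-f_t)(u_t-u_{t-1})=v_t(u_t-u_{t-1})-\kappa_te_t .
\]
Divide by $\kappa_t$ and use~\eqref{eq:u} to get~\eqref{eq:dualstep}. Under the additional hypothesis, $f_t$ lies between $\sigma(u_{t-1})$ and $\sigma(u_t)$, and $\psi'(f_t)$ lies between $u_{t-1}$ and $u_t$. Then~\eqref{eq:N} gives $N(u_{t-1},f_t)\le\kappa_te_t$.
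\end{proof}

The next lemma is the main step. Once the iterates enter the strip $|x|<\frac12$, they cannot turn back inside it, and they pass its center quickly. No upper or lower bound on $\kappa_t$ is needed when $\mu=0$.

\begin{lemma}\label{lem:pass}
Suppose that $x_{t_0}\ge\frac12>x_{t_0+1}$ and $s_{t_0}\in[0,1]$. Suppose that $\eta_t\le\bar\eta$, $a_t\le a$ and $\mu\kappa_t\le a$ for all $t\ge t_0$. Let $t_1\le\infty$ be the first index after $t_0$ with $x_{t_1}\le-\frac12$. Then, for $t_0\le t<t_1$,
\begin{equation}\label{eq:claim}
v_t>0,\qquad\text{and}\qquad v_t\ge\tfrac18\ \text{ if }\ |x_t|\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
We have $x_{t_0}\le\frac12+2\bar\eta\le\frac34$ and $v_{t_0}>0$, so~\eqref{eq:claim} holds at $t_0$. Also $\sigma(u_{t_0})>f_{t_0}\ge\frac12$, so $u_{t_0}>u_*$. Let $t_0<n<t_1$ and assume~\eqref{eq:claim} for $t_0\le t<n$. Then $x_{t_0}>\dots>x_n$ and $|x_n|<\frac12$. We prove~\eqref{eq:claim} at $n$.

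\emph{Step 1: the errors $e_t$ have a small sum.} Suppose $u_t\le u_{t-1}$ for some $t_0\le t<n$. Then $x_{t+1}<x_t\le\mu u_t$ by~\eqref{eq:u}, and so $u_{t+1}\le u_t$. Hence the sequence $u_{t_0-1},\dots,u_n$ first rises and then falls, and $\sigma$ has total variation at most $4$ along it. By~\eqref{eq:e}, $\sum_{t=t_0}^ne_t\le20\bar\eta$.

\emph{Step 2: the energy grows.} Let $t_0\le t<n$. We first note that
\begin{equation}\label{eq:f}
f_t-f_{t+1}\ge(1-C\delta)\eta_tv_t .
\end{equation}
To see this, change the arguments of $x+\delta(s-\chi(x))\chi'(x)$ one at a time. Changing $s_t$ to $s_{t+1}$ has no effect unless $|x_t|\le\ell$. In that case $v_t\ge\frac18$, and the effect is at most $\delta^2\norm{\chi'}_\infty\eta_t\le8\delta^2\norm{\chi'}_\infty\eta_tv_t$. Then $x$ decreases by $\eta_tv_t$, and the derivative in $x$ is at least $1-\delta(\norm{\chi'}_\infty^2+\norm{\chi''}_\infty)$.

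Since $v_t>0$, we have $u_t>\psi'(f_t)$. Convexity of $N$ in $f$ and~\eqref{eq:f} give
\[
N(u_t,f_{t+1})\ge N_t+\bigl(u_t-\psi'(f_t)\bigr)(f_t-f_{t+1})\ge N_t+(1-C\delta)\eta_tS_t .
\]
By~\eqref{eq:rate} and $0\le a-\mu\kappa_t\le1$,
\[
\frac{\kappa_t}{\kappa_{t+1}}\ge\frac{1+\mu\kappa_t\eta_t}{1+a\eta_t}\ge1-(a-\mu\kappa_t)\eta_t .
\]
Multiplying these two bounds and using $N_t\le S_t$, we get
\[
\frac{N(u_t,f_{t+1})}{\kappa_{t+1}}\ge\frac{N_t}{\kappa_t}+(1-a-C\delta-\bar\eta)\frac{\eta_tS_t}{\kappa_t}+\mu\eta_tS_t .
\]
Convexity gives $U(x_{t+1})\ge U(x_t)-\eta_tv_tU'(x_t)$. Since $\mu\psi''\le\frac12$, we also have
\[
v_t(x_t-\mu u_t)+\mu S_t=v_t\bigl(x_t-\mu\psi'(f_t)\bigr)\ge v_t\bigl(U'(x_t)-C\delta\bigr).
\]
Combining the last three inequalities with~\eqref{eq:dualstep} and~\eqref{eq:beta} yields
\[
W_{t+1}\ge W_t+\frac{1-a}2\,\frac{\eta_tS_t}{\kappa_t}-e_t-C\delta\,\eta_tv_t .
\]
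Now sum over $t$. We have $W_{t_0}\ge U(\frac12)$ and $\sum_{t=t_0}^{n-1}\eta_tv_t=x_{t_0}-x_n\le2$. So Step~1 gives, for $t_0\le k\le n$,
\begin{equation}\label{eq:energy}
W_k-e_k\ge U(\tfrac12)-20\bar\eta-2C\delta+\frac{1-a}2\sum_{t=t_0}^{k-1}\frac{\eta_tS_t}{\kappa_t}.
\end{equation}
The last term of~\eqref{eq:dualstep} is at least $-10\bar\eta$. Therefore~\eqref{eq:dualstep}, \eqref{eq:energy} and~\eqref{eq:beta} imply
\begin{equation}\label{eq:S}
\frac{S_k}{\kappa_k}\ge\frac{N_k}{\kappa_k}\ge\frac3{64}-\frac1{512}\ge\frac1{32}\qquad\text{if }t_0\le k\le n\text{ and }|x_k|\le\tfrac14 .
\end{equation}

\emph{Step 3: $v_n>0$.} As long as $x_t>\ell\ge\mu u_*$, the update~\eqref{eq:u} preserves the inequality $u_t\ge u_*$. So if $x_n>\ell$, then $v_n\ge\frac12-x_n>0$.

Now let $x_n\le\ell$, and suppose that $v_n\le0$. By~\eqref{eq:f}, $\sigma(u_{n-1})-f_n\ge v_{n-1}>0$. Hence $U(x_n)\ge W_n-e_n$ by Lemma~\ref{lem:step}. By~\eqref{eq:energy} this exceeds $U(\frac14)$, so $x_n<-\frac14$. The steps $t\in[t_0,n)$ with $|x_t|\le\frac14$ have then covered a distance of at least $\frac12-2\bar\eta\ge\frac14$, so their $\eta_t$ sum to at least $\frac18$. By~\eqref{eq:S}, the last term of~\eqref{eq:energy} at $k=n$ is at least $(1-a)/512$. With~\eqref{eq:beta} this gives $U(x_n)>U(\frac12)$, which contradicts $|x_n|<\frac12$.

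\emph{Step 4: $v_n\ge\frac18$ if $|x_n|\le\ell$.} Let $j$ be the first index after $t_0$ with $x_j\le\ell$. By Step~3, $u_{j-1}\ge u_*$. By the induction hypothesis,
\begin{equation}\label{eq:window}
\sum_{t=j}^n\eta_t\le8(x_j-x_n)+\bar\eta\le17\ell .
\end{equation}
For $j\le t\le n$ put $\tilde u_t=u_t+u_*$. Since $|f_t|\le\frac12$ and $v_t>0$, we have $\tilde u_t\ge u_t-\psi'(f_t)>0$. So~\eqref{eq:S} gives $\kappa_t\le32S_t\le64\tilde u_t$. Using $\mu\kappa_t\le1$, we obtain
\[
\tilde u_{t-1}-\tilde u_t=\eta_t(\mu\kappa_tu_t-\kappa_tx_t)\le\eta_t(1+64\ell)\tilde u_t\le2\eta_t\tilde u_t ,
\]
where $\tilde u_{j-1}=u_{j-1}+u_*\ge2u_*$. By~\eqref{eq:window}, $\tilde u_n\ge2u_*e^{-34\ell}$. The choice of $\ell$ then gives $u_n\ge\psi'(\frac14)$, and so $v_n\ge\frac14-2\ell\ge\frac18$.
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that $|x_{t_*}|\ge\frac12$ and $s_{t_*}\in[0,\frac14]$, and that $\eta_t\le\bar\eta$, $a_t\le a$ and $\mu\kappa_t\le a$ for all $t\ge t_*$. Then $s_t\in[0,\frac12]$ for all $t\ge t_*$.
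\end{lemma}

\begin{proof}
By~\eqref{eq:s}, $s$ does not increase at steps with $|x_t|>\ell$. It therefore suffices to consider a passage $t_0\le t\le t_1$ through the strip that starts with $s_{t_0}\le\frac14$. We must show that $s_t\le\frac12$ during the passage, and that $s_{t_1}\le\frac14$ if it ends. The dynamics are invariant under $(x,u)\mapsto(-x,-u)$, so we may assume that the passage is as in Lemma~\ref{lem:pass}.

The steps with $|x_t|\le\ell$ are consecutive, and by~\eqref{eq:window} they raise $s$ by at most $17\ell\delta\le\frac14$. If $t_1<\infty$, the later steps cover a distance of at least $\frac12-\ell-2\bar\eta\ge\frac14$, so their $\eta_t$ sum to at least $\frac18$. Hence $s_{t_1}\le\frac14(1+68\ell\delta)e^{-\delta/8}\le\frac14$, because $68\ell\le\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Carry out the construction with $a'=(1+a/\rho)/2$ in place of $a$. Take $\delta$ so small that also $(1+C\delta)a/\rho\le a'$. Put $\nu=\rho/(1+C\delta)\in[\rho/2,\rho]$. Apply Lemma~\ref{lem:instance}(a) with penalty $\gamma/\nu$, and multiply the loss by $\nu$. The resulting problem has penalty $\gamma$ and robust losses $\nu F_\pm$, and it satisfies (i).

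Let $c_0\le\min\{\bar\eta,\bar\mu/2\}$. While $\eta_0+\dots+\eta_t\le\tau$, we have $x_{t+1}\ge\frac12$ and $s_{t+1}=0$. For all later indices, the scaling rule turns~\eqref{eq:sub} into the hypotheses of Lemma~\ref{lem:trap}. So all iterates lie in the convex set $\{s\le\frac12\}$.

Let $\theta$ lie in this set. If $\norm{\nabla E(\theta)}\le\rho/2$, then $\hat\theta\in\{s\le\frac34\}$ by Lemma~\ref{lem:moreau}. Since $\nabla E(\theta)\in\partial P(\hat\theta)$, Lemma~\ref{lem:instance}(b) then gives $\norm{\nabla E(\theta)}\ge\nu\delta/4$. The same lemma bounds $P(\theta)-\min P$ below by a constant multiple of $\nu$. Decreasing $c_0$ completes the proof.
\end{proof}

\begin{remark}\label{rem:D}
Run the standard algorithm on this instance with constant steps, $\eta\le c_0/\rho$ and $\kappa=\alpha/\eta$. If $x_t>\frac14$ held for all $t$, then $\sigma(u_t)\to1$, and $(\varphi+m)'\ge\frac14$ would force $x_t\to-\infty$. So some passage reaches $|x_t|\le\frac14$, where~\eqref{eq:S} gives $|u_t|\ge\kappa/64-1$. The smaller weight is at most $e^{-2|u_t|}$. Hence the constant of~\cite{konti} satisfies $D\ge\max\{\log2,\kappa/32-2\}$. The step sizes in their Theorem~A.1 require $\kappa=\Omega(D/\varepsilon^4)$. For small $\varepsilon$, these two conditions are incompatible.
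\end{remark}

\subsection{Analysis Above the Threshold}

We return to a general problem and assume that $a_t=a>0$ for all $t$. Put $b_t=a\eta_t/(1+a\eta_t)$, so that $a\eta_t(1-b_t)=b_t$. Write $\omega=\zeta+\mu\Lambda$, $\lambda_t=a/\kappa_{t+1}$, $\nabla_t=\nabla E(\theta_t)$ and $q_{-1}=\arg\min R$. Define
\[
\bar\theta_{-1}=\theta_0,\qquad\bar\theta_t=(1-b_t)\bar\theta_{t-1}+b_t\theta_t,\qquad d_t=\theta_t-\bar\theta_{t-1}.
\]
The average $\bar\theta_t$ plays the role of the moving proximal center of~\cite{smoothed}, but it appears only in the proof. The next lemma combines a discounted form of the be-the-leader argument~\cite{kalai} with Jensen's inequality for weakly convex functions. It does not use line~7 of the algorithm.

\begin{lemma}\label{lem:memory}
Let $J_t=\frac12(1-b_t)\lambda_{t-1}\norm{q_t-q_{t-1}}_1^2$. There are numbers $\Phi_t\ge P(\bar\theta_t)$, with $\Phi_{-1}=P(\theta_0)+a\Lambda/\kappa_0$, such that for all $t\ge0$
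\begin{align}
\Phi_t-\Phi_{t-1}+J_t&\le b_t\Bigl[\ip{h_t}{d_t}+\rho\bigl(1-\tfrac{b_t}2\bigr)\norm{d_t}^2+\omega\Bigr],\label{eq:I}\\
\Phi_t-\Phi_{t-1}+J_t&\le b_t\Bigl[\frac{\ip{h_t}{\nabla_t}}{2\rho}-\frac{\norm{\nabla_t}^2}{8\rho}+\frac{3\rho}2\norm{d_t}^2+\omega\Bigr].\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:rate}, $\lambda_t=(1-b_t)(1+\mu\alpha_t)\lambda_{t-1}$. Since $(1-b_t)\lambda_{t-1}\alpha_t=b_t$, it follows that
\[
\lambda_t=(1-b_t)\lambda_{t-1}+b_t\mu,\qquad\lambda_ty_t=(1-b_t)\lambda_{t-1}y_{t-1}+b_t\hat F_t .
\]
Define $V_{-1}=P(\theta_0)\mathbf 1$ and $V_t=(1-b_t)V_{t-1}+b_t(\hat F_t+\zeta\mathbf 1)$. Then $V_t-\lambda_ty_t$ is a multiple of $\mathbf 1$. So $q_t$ attains the maximum in
\[
M_t=\max_{q\in\Delta_G}\bigl\{\ip q{V_t}+\lambda_t(\Lambda-R(q))\bigr\}\ge\max_gV_{t,g}.
\]
The objective defining $M_{t-1}$ is $\lambda_{t-1}$-strongly concave and is maximized at $q_{t-1}$. Therefore
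\begin{align*}
M_t&=(1-b_t)\bigl[\ip{q_t}{V_{t-1}}+\lambda_{t-1}(\Lambda-R(q_t))\bigr]+b_t\bigl[\ip{q_t}{\hat F_t}+\zeta+\mu(\Lambda-R(q_t))\bigr]\\
&\le(1-b_t)M_{t-1}-J_t+b_t\bigl[\ip{q_t}{\hat F_t}+\omega\bigr].
\end{align*}
Let $X_{-1}=0$ and $X_t=(1-b_t)(X_{t-1}+b_t\norm{d_t}^2)$. This is the discounted variance of the iterates. Weak convexity gives
\[
F_g(\bar\theta_t)\le(1-b_t)F_g(\bar\theta_{t-1})+b_tF_g(\theta_t)+\tfrac\rho2b_t(1-b_t)\norm{d_t}^2 .
\]
By~\eqref{eq:oracle} and induction, $F_g(\bar\theta_t)\le V_{t,g}+\frac\rho2X_t$. So $\Phi_t=M_t+\frac\rho2X_t$ satisfies $\Phi_t\ge P(\bar\theta_t)$ and has the stated initial value.

Average the last inequality of~\eqref{eq:oracle} with the weights $q_t$, and insert it into the bound on $M_t$. For every $w$ this gives
\[
\Phi_t-\Phi_{t-1}+J_t\le b_t\Bigl[P(w)-P(\bar\theta_{t-1})+\ip{h_t}{\theta_t-w}+\tfrac\rho2\norm{\theta_t-w}^2+\tfrac\rho2(1-b_t)\norm{d_t}^2+\omega\Bigr].
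\]
The choice $w=\bar\theta_{t-1}$ gives~\eqref{eq:I}. For~\eqref{eq:II}, take $w=\hat\theta_t=\theta_t-\nabla_t/(2\rho)$ and use $P(\hat\theta_t)+\rho\norm{\theta_t-\hat\theta_t}^2\le P(\bar\theta_{t-1})+\rho\norm{d_t}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $Q$ denote the expression in large parentheses in the theorem. We have $d_0=0$ and $d_{t+1}=(1-b_t)d_t-\eta_th_t$. Expanding the square gives
\[
b_t\ip{h_t}{d_t}=\tfrac a2\bigl(\norm{d_t}^2-\norm{d_{t+1}}^2\bigr)-ab_t\bigl(1-\tfrac{b_t}2\bigr)\norm{d_t}^2+\tfrac a2\eta_t^2\norm{h_t}^2 .
\]
Substituting into~\eqref{eq:I}, we obtain
\[
\Phi_t+\tfrac a2\norm{d_{t+1}}^2\le\Phi_{t-1}+\tfrac a2\norm{d_t}^2-(a-\rho)\,b_t\bigl(1-\tfrac{b_t}2\bigr)\norm{d_t}^2+b_t\omega+\tfrac a2\eta_t^2K^2 .
\]
The threshold appears in the factor $a-\rho$. Summing, and using $b_t\le1$ and $\Phi_t\ge\inf P$, we get
\begin{equation}\label{eq:d}
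\sum_{t<T}b_t\norm{d_t}^2\le\frac{2Q}{a-\rho}.
\end{equation}
Smoothness of $E$ gives $\eta_t\ip{h_t}{\nabla_t}\le E(\theta_t)-E(\theta_{t+1})+\rho\eta_t^2K^2$. Also $0\le a\eta_t-b_t\le a^2\eta_t^2$ and $|\ip{h_t}{\nabla_t}|\le K^2$. Hence
\[
\sum_{t<T}\frac{b_t\ip{h_t}{\nabla_t}}{2\rho}\le\frac{aK^2}2\sum_{t<T}\eta_t^2+\frac a{2\rho}\Bigl(\Gamma+aK^2\sum_{t<T}\eta_t^2\Bigr)\le\frac{aK^2}2\sum_{t<T}\eta_t^2+\frac a\rho Q .
\]
Summing~\eqref{eq:II} and applying this bound and~\eqref{eq:d} gives
\[
\frac1{8\rho}\sum_{t<T}b_t\norm{\nabla_t}^2\le\Bigl(1+\frac a\rho+\frac{3\rho}{a-\rho}\Bigr)Q=\frac{a^2+2\rho^2}{\rho(a-\rho)}\,Q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Both schedules have $a=2\rho$, so the prefactor in Theorem~\ref{thm:conv} is $48\rho$. Moreover $b_t\ge\rho\eta$ is constant, $a\Lambda/\kappa_0\le\Gamma$, and $\omega\le\varepsilon^2/(200\rho)$. The average of $\norm{\nabla_t}^2$ is therefore at most $96\Gamma/(\eta T)+48\rho\omega+48\rho K^2\eta\le\varepsilon^2$.
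\end{proof}

The next proof uses $J_t$ to cancel the prediction error of the optimistic step. This cancellation is familiar from convex--concave games~\cite{wang}.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Here $a=8\rho$, $\lambda_t=\mu$, $\omega=\mu\Lambda$, and $b_t=b$ is constant. Some vertex of $\Delta_G$ is at $\ell_1$-distance at least $1$ from $q_{-1}$, so $\Lambda\ge\frac12$. It follows that $\rho\eta\le\frac1{11}$, $4\rho\eta\le b\le\frac12$ and $32\rho\eta^2K^2\le\mu$.

Put $\xi_t=\theta_t+\eta h_{t-1}$, $r_t=\eta(h_t-h_{t-1})$ and $\tilde d_t=\xi_t-\bar\theta_{t-1}=d_t+\eta h_{t-1}$. Then $\tilde d_0=0$, $\xi_{t+1}=\theta_t-r_t$ and $\tilde d_{t+1}=(1-b)d_t-r_t$. Expanding squares gives
\[
b\ip{h_t}{d_t}=\tfrac a2\Bigl[(1-b)\norm{\tilde d_t}^2-\norm{\tilde d_{t+1}}^2-b(1-b)\norm{d_t}^2-(1-b)\eta^2\norm{h_{t-1}}^2+\norm{r_t}^2\Bigr].
\]
Use the smoothness of $E$ at $\theta_t$ to bound $E(\xi_{t+1})$ from above and $E(\xi_t)$ from below. This gives
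\[
\eta\ip{h_t}{\nabla_t}\le E(\xi_t)-E(\xi_{t+1})+\rho\norm{r_t}^2+\rho\eta^2\norm{h_{t-1}}^2 .
\]
Add twice~\eqref{eq:I} to~\eqref{eq:II} and insert these two relations, noting that $b/\eta=a(1-b)$. The coefficient of $b\norm{d_t}^2$ is at most $\frac72\rho-a(1-b)\le0$. Summing over $t<T$ yields
\begin{align*}
\frac b{8\rho}\sum\norm{\nabla_t}^2\le{}&3(\Gamma+\mu\Lambda)+4\Gamma+3bT\mu\Lambda\\
&+12\rho\sum\norm{r_t}^2-\frac{3\mu}4\sum\norm{q_t-q_{t-1}}_1^2-2\rho\eta^2\sum\norm{h_{t-1}}^2 .
\end{align*}
We have $\norm{r_0}\le\eta K$. For $t\ge1$, smoothness of the $F_g$ gives $\norm{h_t-h_{t-1}}\le K\norm{q_t-q_{t-1}}_1+\rho\eta\norm{2h_{t-1}-h_{t-2}}$. Since $\norm{2h-h'}^2\le6\norm h^2+3\norm{h'}^2$,
\[
\sum\norm{r_t}^2\le\eta^2K^2+2\eta^2K^2\sum\norm{q_t-q_{t-1}}_1^2+18\rho^2\eta^4\sum\norm{h_{t-1}}^2 .
\]
Now $24\rho\eta^2K^2\le\frac34\mu$ and $216\rho^2\eta^2\le2$. So the second line of the summed inequality is at most $12\rho\eta^2K^2\le\mu\Lambda$. Finally $4\mu\Lambda\le\Gamma$, and we conclude that
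\[
\frac1T\sum_{t<T}\norm{\nabla_t}^2\le\frac{64\rho\Gamma}{bT}+24\rho\mu\Lambda\le\frac{16\Gamma}{\eta T}+\frac{\varepsilon^2}2\le\varepsilon^2 .\qedhere
\]
\end{proof}

\subsection{The Exact Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The schedule has $a_t=a$. If $\alpha_t$ is constant and $\eta_t=\eta_0/(t+1)$, then $\kappa_{t+1}/\kappa_t=1+\eta_t/\eta_0$. So the last statement is the case $a=1/\eta_0$.

\emph{Case $a>\rho$.} Theorem~\ref{thm:conv} gives $\sum\eta_t\norm{\nabla_t}^2<\infty$, and Lemma~\ref{lem:moreau} gives $\norm{\nabla_{t+1}-\nabla_t}\le2\rho K\eta_t$. If $\norm{\nabla_n}\ge2\varepsilon$, the norm stays above $\varepsilon$ over a block of steps, starting at $n$, whose $\eta_t$ sum to at least $\varepsilon/(2\rho K)$. Then $\sum_{t\ge n}\eta_t\norm{\nabla_t}^2\ge\varepsilon^3/(2\rho K)$, which is impossible for large $n$. Hence $\nabla_t\to0$.

\emph{Case $a<\rho$.} Since $\eta_t\to0$, condition~\eqref{eq:sub} holds for large $\tau$, and Theorem~\ref{thm:fail} applies.

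\emph{Case $a=\rho$.} By scaling, assume $a=\rho=1$. Use the plain one-parameter problem $F_\pm=\varphi\pm m$ with equal groups. Its losses are $1$-smooth. The notation of Section~\ref{app:below} and Lemma~\ref{lem:step} apply with $\delta=\mu=0$, so that $f_t=x_t$ and $U(x)=x^2/2$. Choose $t_*$ with
\[
4\eta_{t_*}+16\sum_{t\ge t_*}\eta_t^2\le\tfrac1{16},
\]
and start at $x_0=\frac12+2\sum_{t<t_*}\eta_t$, so that $x_{t_*}\ge\frac12$.

Suppose that $\nabla_t\to0$. Since $|P'|\ge\frac14$ away from the origin, Lemma~\ref{lem:moreau} gives $x_t\to0$. Let $t_0\ge t_*$ be the last index with $|x_t|\ge\frac12$. For $t\ge t_0$ we have $|x_t|\le\frac34$. Whatever the sign of $v_t$, convexity gives
\[
N(u_t,x_{t+1})\ge N_t+\eta_tS_t\ge(1+\eta_t)N_t=\frac{\kappa_{t+1}}{\kappa_t}N_t,\qquad U(x_{t+1})\ge U(x_t)-\eta_tv_tx_t .
\]
With~\eqref{eq:dualstep} this gives $W_{t+1}\ge W_t-e_t$, and so
\begin{equation}\label{eq:crit}
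W_n-e_n\ge\tfrac18-\sum_{t=t_0}^ne_t\qquad(n\ge t_0).
\end{equation}

Split $\{t\ge t_0\}$ into maximal intervals $I_1,I_2,\dots$, on each of which either $x_t\ge0$ throughout or $x_t<0$ throughout. On each interval the increments of $u$ have one sign. So~\eqref{eq:e} gives $\sum_{t\in I_k}e_t\le2\eta_{\min I_k}$. We show by induction that the errors on $I_1\cup\dots\cup I_k$ sum to at most $\frac1{16}$. For $k\le2$ they sum to at most $4\eta_{t_*}$.

Suppose the bound holds for some $k\ge2$, and that $I_k$ is finite. The iterates enter and leave $I_k$ in opposite directions, so $v_{n-1}v_n\le0$ for some $n\in I_k$. Since $\sigma(u_{n-1})-x_n=(1+\eta_{n-1})v_{n-1}$, Lemma~\ref{lem:step} and~\eqref{eq:crit} give $x_n^2/2\ge\frac1{16}$. Thus $|x_n|>\frac14$, and so $\sum_{t\in I_k}\eta_t\ge\frac18$. The steps are nonincreasing, so $\eta_{\min I_{k+1}}\le8\sum_{t\in I_k}\eta_t^2$. The same argument applies to $I_2,\dots,I_{k-1}$. Hence the errors through $I_{k+1}$ sum to at most $4\eta_{t_*}+16\sum_{t\ge t_*}\eta_t^2\le\frac1{16}$, which completes the induction.

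It follows that $W_t\ge\frac1{16}$ for all $t\ge t_0$, and that every finite $I_k$ with $k\ge2$ contains an index with $|x_t|>\frac14$. Because $x_t\to0$, there is a last, infinite interval. On it $\sigma(u_t)$ is monotone, so $\sigma(u_t)$ and $v_t$ have a common limit. This limit is $0$, since $\sum\eta_tv_t$ converges and $\sum\eta_t=\infty$. Therefore $u_t\to0$. As $\kappa_t\ge\kappa_0$, we get $W_t\to0$, a contradiction.
\end{proof}

\end{document}
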